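# Liquid Democracy on a Budget: Optimal Approximate Representation under Relaxed Caps on Power and Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many voters a Liquid Democracy system can represent when it has a budget, a cap $\ell$ on voting power, and a cap $h$ on the length of delegation paths. The delegation graph and the costs are arbitrary, and every voter who does not cast a ballot is charged their delegating cost, which may be zero. For every $\varepsilon\in(0,1]$, we give a polynomial-time algorithm that respects the budget, uses paths of length at most $(1+\varepsilon)h$ and power $O(\ell\,\varepsilon^{-1}\log(2/\varepsilon))$, and represents at least $1-1/e$ times as many voters as the best solution obeying the original caps. Unless P = NP, the ratio $1-1/e$ is optimal, and attaining it with such paths requires power $\Omega(\ell/\varepsilon)$. More generally, with these paths and power $\kappa\ell$ for an integer $\kappa\ge1$, the best ratio achievable in polynomial time is $\Theta(\min\{1,\kappa\varepsilon\})$ unless P = NP.

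## 1 Introduction

Liquid Democracy lets a few participants vote on behalf of many, with ballots passed along chains of trust. This saves effort, but the cheapest arrangements are often the least acceptable ones. They may hand most ballots to one person, or place voters far from those who speak for them. An organizer with limited resources therefore needs to know how much of the electorate can be represented without either defect.

Alouf-Heffetz, Janeczko, Lisowski and Papasotiropoulos [1] introduced a model for this question in which each voter has a voting cost and a delegating cost. They showed that a cheapest way to represent everybody can be found efficiently. The problem becomes NP-hard if one caps power, caps path length, or permits a given number of abstainers. They treat these variants separately and propose approximation as a direction for further work.

The closest positive results assume that the casting voters are given. Gölz et al. [10] minimize the maximum power among $k$ casting voters within a factor $1+\ln k$, and show that a logarithmic factor is unavoidable unless P = NP. They build on the confluent flows of Chen et al. [3], who also show how to route a third of the demand of a feasible fractional flow without exceeding a uniform capacity. These results do not control path length. Golin, Khodabande and Qin [9] do control it, for a fixed sink and more general capacities, but with polylogarithmic losses in both length and congestion.

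At the other extreme, choosing casting voters without a power cap is budgeted maximum coverage, whose approximation threshold is $1-1/e$ [5, 12]. We know of no earlier guarantee that handles the budget and both caps together.

### Our Contribution

We impose all three constraints and maximize the number of represented voters. The budget is never exceeded. Our main result is the following (Theorem 3.7).

> *If paths may be longer by a factor $1+\varepsilon$ and power may be larger by a factor $O(\varepsilon^{-1}\log(2/\varepsilon))$, then a $1-1/e$ fraction of the optimum can be represented in polynomial time.*

Thus a relaxation of the caps that is independent of the instance recovers the full ratio of the problem without caps. For a constant $h$, the length cap can be kept exactly. The table places this result in the general trade-off. Here $\varepsilon\in(0,1)$, $\eta>0$ and the integer $\kappa\ge1$ are constants.

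| Length | Power | Fraction of the optimum | Status |
|---|---|---|---|
| $(1+\varepsilon)h$ | $O(\ell\varepsilon^{-1}\log(2/\varepsilon))$ | $1-1/e$ | polynomial (Theorem 3.7) |
| unrestricted | unrestricted | $1-1/e+\eta$ | NP-hard (Theorem 4.1) |
| $(1+\varepsilon)h$ | $\kappa\ell$ | $(1-1/e)/(2+8/(\kappa\varepsilon))$ | polynomial (Theorem 3.5) |
| $(1+\varepsilon)h$ | $\kappa\ell$ | $\kappa\varepsilon+\eta$ | NP-hard (Theorem 4.2) |

Abstention is unavoidable in such guarantees. With any constant relaxation of the power cap, beating $1-1/e$ is NP-hard even when the optimum represents everybody.

The difficulty in the main result is that selecting the casting voters already uses up the whole factor $1-1/e$. Keeping paths short and giving each voter a single delegate both lose further voters. We show that these further losses occur only if inexpensive casting voters can represent very large groups. Our algorithm selects such voters first, and the resulting head start pays for all later losses.

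We have not optimized the constants or the running time, and both are large. Proofs omitted from the main text appear in the Appendix.

## 2 Model and Definitions

Following [1], a *cLD election* consists of a directed graph $G=(N,E)$ on $n$ voters, together with nonnegative voting costs $v(i)$ and delegating costs $d(i)$. An edge $(u,w)$ means that $u$ accepts $w$ as a delegate.

A *solution* $F$ is a family of vertex-disjoint trees in $G$, each directed towards its root. The roots form the set $C(F)$ of *casting voters*, and the other vertices of $F$ delegate along tree edges. Voters outside $F$ *abstain*, and in particular relay no ballots. We write $|F|$ for the number of voters in $F$.

The *power* of $F$ is the largest number of vertices in a tree. Its *length* is the largest number of edges on a path to a root. It is *within budget* $\beta$ if it satisfies the cost constraint of [1]:
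$$\sum_{i\in C(F)}v(i)+\sum_{i\notin C(F)}d(i)\le\beta .$$

| | MAX REPRESENTATION |
|---|---|
| **Input** | A cLD election, a budget $\beta\ge\sum_i\min\{v(i),d(i)\}$, and caps $h,\ell\in\{1,\dots,n\}$. |
| **Task** | Maximize the number of voters in a solution that is within budget, has length at most $h$, and has power at most $\ell$. |

Let $\mathrm{OPT}$ be the optimal value and let $\gamma=1-1/e$. A *delegation function* maps instances to solutions within budget. It has *stretch* $s$, *power slack* $\kappa$ and *ratio* $\alpha$ if its output always has length at most $sh$, power at most $\kappa\ell$, and at least $\alpha\,\mathrm{OPT}$ voters.

**Example 2.1.** Call $u$ a *follower* of $w$ if $(u,w)$ is the only edge at $u$. Let $h=2$ and let $\ell$ be even. Suppose that only $t_1$ and $t_2$ are affordable as casting voters, and that each has $\ell/2-1$ followers. A voter $w$ with $\ell-1$ followers approves both. If $w$ could split its ballots, all $2\ell$ voters would be represented. As $w$ must choose one delegate, $\mathrm{OPT}=3\ell/2$.

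We simplify the costs by setting
$$c(i)=\max\{v(i)-d(i),0\},\qquad B=\beta-\sum_i\min\{v(i),d(i)\}.$$
Every solution within budget has $c(C(F))\le B$. Conversely, a solution with $c(C(F))\le B$ is brought within budget by letting every voter with $v(i)<d(i)$ cast a ballot. This increases neither power nor length, and loses no voter. From now on, the budget constraint is $c(C(F))\le B$.

To *trim* a tree to size $k$ is to delete leaves until at most $k$ vertices remain.

**Remark 2.2.** One may instead let abstainers pay nothing. The two conventions agree when delegating costs are zero, as in all our hardness results. Our algorithms also apply under the second convention if all delegating costs equal some $d_0\le\min_i v(i)$. It suffices to guess $\mathrm{OPT}$, take $c=v-d_0$ and $B=\beta-d_0\mathrm{OPT}$, and delete leaves until at most $\mathrm{OPT}$ voters remain. We make no claim for general delegating costs under that convention. Relays must then be paid for individually, as in budgeted tree problems [4].

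## 3 Approximate Delegation Functions

We first let ballots travel separately and later merge their paths into trees. We use the standard integrality, decomposition and optimality theorems for minimum-cost flows [2].

Fix an integer *capacity* $K\ge 1$ and a *reward* $p_u\in\{\frac12,\frac32,\dots\}$ for each voter $u$. A *routing* to $S\subseteq N$ consists of a set $Z$ of *served* voters and a path $P_u$ from each $u\in Z$ to $S$, such that every vertex lies on at most $K$ paths. Its *profit* is $\sum_{u\in Z}(p_u-|P_u|)$, where $|P|$ counts edges. Its *support* is the union of its paths.

An *optimal* routing, one of maximum profit, can be found as a flow from a source $\sigma$ to a sink $\tau$. Split each voter $u$ into an arc $u^-u^+$ of capacity $K$. Add an arc $\sigma u^-$ of capacity $1$ and profit $p_u$. Add uncapacitated arcs $u^+w^-$ of profit $-1$ for $(u,w)\in E$, and $t^+\tau$ of profit $0$ for $t\in S$. By integrality, no fractional flow has more profit than an optimal routing.

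Our first tool is the classical fact that arcs with a common head are substitutes [8].

**Lemma 3.1.** *Consider a network with arc capacities and profits, in which no arc enters $\sigma$ or leaves $\tau$. Let $e_t$, for $t\in N$, be optional arcs ending at $\tau$. Let $\mathrm{val}(S)$ be the maximum profit, assumed finite, of a flow that uses $e_t$ only for $t\in S$.*

*(a) The function $\mathrm{val}$ is monotone and submodular.*

*(b) Given $A\subseteq S$ and an optimal flow $x$ for $A$, one can find in polynomial time an optimal flow for $S$ that is at least $x$ on every arc leaving $\sigma$.*

Optimality bounds the length of every path from a served voter in the support, so the support can be rearranged freely. It also yields *tolls* $\lambda$ that explain why a voter is unserved. We write $\lambda(P)$ for the total toll on the vertices of $P$, and $\|\lambda\|=\sum_w\lambda_w$.

**Lemma 3.2.** *The support of an optimal routing to $S$ is acyclic and has no edge leaving a vertex of $S$. Every path in it from $u\in Z$ to $S$ has length less than $p_u$. Moreover, there are tolls $\lambda_w\in\{0,\frac12,1,\dots\}$ such that:*

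*(i) if $\lambda_w>0$, then $w$ lies on exactly $K$ of the paths $P_u$;*

*(ii) $|P_u|+\lambda(P_u)\le p_u$ for every $u\in Z$;*

*(iii) $|P|+\lambda(P)\ge p_u$ for every $u\notin Z$ and every path $P$ in $G$ from $u$ to $S$.*

Profit undervalues distant voters, so we need a second objective for selecting casting voters. We obtain it from flows over time, whose connection with length-bounded flows is well known [6].

Fix a set $W\subseteq N$ of voters to be ignored and an integer $D\ge h$, and put $\rho=\ell/(D-h+1)$. Create a node $(w,j)$ of capacity $\rho$ for each $w\in N$ and $0\le j\le D$. For each $(w,w')\in E$ and $j\geq1$, add an arc from $(w,j)$ to $(w',j-1)$. Each voter $u\notin W$ has one unit of supply, which may be divided among the nodes $(u,j)$. Let $f_W(S)$ be the maximum amount that can be sent to nodes $(t,j)$ with $t\in S$. Node capacities also apply at the two ends of a flow path.

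**Lemma 3.3.** *The function $f_W$ is monotone, submodular and computable in polynomial time. Furthermore:*

*(a) If $F$ has length at most $h$, power at most $\ell$, and $C(F)\subseteq S$, then $f_W(S)\ge|F|-|W|$.*

*(b) Suppose that $p_u=D+\frac12$ for all $u\notin W$. If an optimal routing to $S$ serves $Z$ and has tolls $\lambda$, then $f_W(S)\le|Z\setminus W|+2\rho\|\lambda\|$.*

Our last tool merges paths into trees. Its operations, and the use of a convex potential, are due to Chen et al. [3]. We need a different conclusion from theirs. Part (b) bounds the overflow by the number of *large* trees, regardless of how many small ones there are.

**Lemma 3.4.** *Given an optimal routing to $S$ serving $Z$, one can find in polynomial time a family of disjoint trees in its support, rooted in $S$, that is the union of the tree paths from all voters of $Z$ to their roots. If the tree of $t$ contains $Kz_t$ voters of $Z$, then:*

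*(a) $\sum_t\min\{z_t,1\}\ge\frac12\sum_t z_t$;*

*(b) $\sum_t\max\{z_t-M,0\}\le\frac52\left(\frac23\right)^{M-3}\,|\{t:z_t\ge1\}|$ for every $M\ge3$.*

These tools already give a guarantee for every power slack, including an exact power cap.

**Theorem 3.5.** *For every $\varepsilon\in(0,1]$ and integer $\kappa\ge1$, there is a polynomial-time delegation function with stretch $1+\varepsilon$, power slack $\kappa$, and ratio $\gamma/(2+8/(\kappa\varepsilon))$.*

*Proof.* Take $D=h+\lfloor\varepsilon h\rfloor$, $W=\emptyset$, $K=\kappa\ell$, and all rewards equal to $D+\frac12$. A nonnegative monotone submodular function can be maximized under a knapsack constraint within a factor $\gamma$ in polynomial time [14]. By Lemma 3.3(a), this gives a set $S$ with $c(S)\le B$ and $f_\emptyset(S)\ge\gamma\,\mathrm{OPT}$.

Compute an optimal routing to $S$. Lemma 3.2(i) and (ii) give
$$K\|\lambda\|=\sum_{u\in Z}\lambda(P_u)\le(D+1)|Z|.$$
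Since $(D+1)/(D-h+1)\le1+1/\varepsilon\le 2/\varepsilon$, Lemma 3.3(b) implies
$$\gamma\,\mathrm{OPT}\le\Big(1+\frac{4\ell}{\varepsilon K}\Big)|Z|.\tag{1}$$
Apply Lemma 3.4 and trim every tree to size $K$. At least $|Z|/2$ voters remain by Lemma 3.4(a), and the length is at most $D$ by Lemma 3.2. ∎

**Remark 3.6.** Fix $\eta\in(0,1)$. In the same proof, take $K=\lceil4\ell/(\varepsilon\eta)\rceil$ and trim to size $MK$, where $M$ is the least integer with $\frac52(\frac23)^{M-3}\le\eta$. By (1) and Lemma 3.4(b), the ratio is at least $\gamma(1-\eta)/(1+\eta)$. Every fixed ratio below $\gamma$ is therefore attainable with power slack $O(1/\varepsilon)$. The hidden constant diverges as the ratio approaches $\gamma$.

### 3.1 Attaining the Optimal Ratio

We now reach $\gamma$ itself with bounded slack.

**Theorem 3.7.** *For every $\varepsilon\in(0,1]$, there is a polynomial-time delegation function with stretch $1+\varepsilon$, power slack $O(\varepsilon^{-1}\log(2/\varepsilon))$, and ratio $1-1/e$.*

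Lengths are integers, so taking $\varepsilon=1/(h+1)$ preserves the length cap exactly, with power slack $O(h\log(2h))$.

**Parameters.** Set
$$g=\lfloor\varepsilon h/2\rfloor,\quad D=h+g,\quad \mu=g+\tfrac12,\quad H=D+\mu,\quad r=H/\mu,$$
$$K=2\lceil200r\ell\rceil,\qquad M=3+\lceil\log_{3/2}(120r)\rceil .$$
As $\mu>\varepsilon h/4$, we have $1\le r\le2+4/\varepsilon$. Also $\rho=\ell/(g+1)\le\ell/\mu$. The output will have length at most $h+2g$ and power at most $MK$, as required.

All routings have capacity $K$. Let $\Pi(A)$ be the optimal profit of a routing to $A$ when every reward is $H$. By Lemma 3.1, $\Pi$ is monotone and submodular.

**Enumeration.** Fix an optimal solution, with casting voters $S^*$ and tree sizes $n_t$ for $t\in S^*$. Assume that $\nu=\mathrm{OPT}\geq1$. In the manner of [12, 14], we guess $\nu$ and the set $S_0$ of roots of the ten largest trees, or of all trees if there are fewer. We try all guesses and keep the best output that is within budget, so only the correct guess needs analysis.

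Put $\hat c(t)=c(t)/(B-c(S_0))$, where $0/0=0$ and a positive number divided by $0$ is $\infty$. A set $S\supseteq S_0$ is affordable exactly when $\hat c(S\setminus S_0)\le1$. Call $t$ *cheap* if $\hat c(t)\le\min\{1,4\ell/\nu\}$.

**Phase 1: large groups.** Start with $A=S_0$. Throughout this phase, $W$ is the set served by an optimal routing to the current $A$ with all rewards $H$. While $|W|<\nu$ and some cheap $t$ satisfies
$$\Pi(A\cup\{t\})-\Pi(A)\ge\mu K/8,$$
add $t$ to $A$ and recompute $W$.

After $a$ additions we have $a\mu K/8\le\Pi(A)\le H|W|$, and hence
$$a\le |W|/(50\ell).\tag{2}$$

Suppose that the phase ends with $|W|\ge\nu$. Then $A$ is affordable. This is clear if $a\le1$. Otherwise (2), applied before the last addition, gives $a\le2(a-1)<\nu/(25\ell)$, so $\hat c(A\setminus S_0)\le4/25$. Apply Lemma 3.4 to the current routing and trim to size $MK$. By part (b) of that lemma, at least $\frac{47}{48}|W|\ge\gamma\nu$ voters remain, and we are done.

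From now on assume $|W|<\nu$, and keep $A$ and $W$ fixed. By (2),
$$\hat c(A\setminus S_0)\le\tfrac{2}{25}|W|/\nu.\tag{3}$$
The stopping rule and submodularity show that every set $X$ whose members are cheap or belong to $A$ satisfies
$$\Pi(X)\le\Pi(A\cup X)\le H|W|+|X|\,\mu K/8.\tag{4}$$

**Phase 2: the remaining voters.** Write $f=f_W$ and $U(S)=\nu-|W|-f(S)$. Start with $S=A$. While $U(S)>\nu/4$, look for a cheap $t$ such that $S\cup\{t\}$ is affordable and the gain $f(S\cup\{t\})-f(S)$ is both positive and at least $\hat c(t)\,U(S)$. Add such a voter to $S$, or stop if there is none.

**Phase 3: the delegations.** Give reward $H$ to the voters of $W$ and reward $D+\frac12\le H$ to all others. The last routing of Phase 1 remains optimal for $A$, because only the rewards of unserved voters have been lowered. By Lemma 3.1(b), we can compute an optimal routing to $S$ that serves a set
$$Z\supseteq W.$$
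Let $\lambda$ be its tolls. Apply Lemma 3.4 to this routing and trim every tree to size $MK$.

We first show that Phase 2 ends ahead of the usual greedy bound by a constant fraction of $|W|$.

**Lemma 3.8.** *At the end of Phase 2, $\;|W|+f(S)\ge\gamma\nu+|W|/9$.*

*Proof.* We must show that $U(S)\le\nu/e-|W|/9$. If $U(S)\le\nu/4$, this follows from $|W|<\nu$ and $1/e-1/4>1/9$. So assume $U(S)>\nu/4$.

Let $\delta_t=f(S\cup\{t\})-f(S)$ and $Y=\{t\in S^*:\delta_t<n_t\}$. Apply Lemma 3.3(a) to the optimal trees rooted in $Y$. With submodularity, this gives
$$\sum_{t\in Y}\delta_t\ge f(S\cup Y)-f(S)\ge\sum_{t\in Y}n_t-|W|-f(S).$$
Adding $\sum_{t\in S^*\setminus Y}n_t$ to both sides, and noting that $\delta_t=0$ for $t\in S$, we obtain
$$\sum_{t\in S^*\setminus S}\min\{\delta_t,n_t\}\ge U(S).$$
Since $\hat c(S^*\setminus S)\le1$, for some $t\in S^*\setminus S$ the number $\min\{\delta_t,n_t\}$ is positive and at least $\hat c(t)U(S)$. In particular $\hat c(t)\le4n_t/\nu$, so $t$ is cheap. Phase 2 can only have rejected $t$ as unaffordable. Hence $\hat c(S\setminus S_0)>1-4n_t/\nu$.

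Put $m=\max\{|W|,\sum_{t'\in S_0}n_{t'}\}\le\nu$. As $t\notin S_0$, we have $n_t\le m/10$. Together with (3), this gives
$$\hat c(S\setminus A)\ge1-\frac{m}{2\nu}.$$
By Lemma 3.3(a) and $f\ge 0$, we have $U(A)\le\nu-m\le\nu e^{-m/\nu}$. Each addition of a voter $t'$ in Phase 2 multiplies $U$ by at most $1-\hat c(t')\le e^{-\hat c(t')}$. Therefore
$$U(S)\le\frac\nu e\,e^{-m/(2\nu)}\le\frac\nu e-\frac{1-e^{-1/2}}{e}\,m\le\frac\nu e-\frac{|W|}9 .$$
The second inequality uses the convexity of $e^{-x/2}$ on $[0,1]$. ∎

Next we bound the tolls. If they were large, a few members of $S$ would earn a large profit, contradicting (4).

**Lemma 3.9.** *The tolls of Phase 3 satisfy $\|\lambda\|\le10H|W|/K$.*

*Proof.* We arrange some served voters in groups. As long as a vertex lies on the paths of at least $K/2$ ungrouped voters, form a group from exactly $K/2$ of them, and call that vertex its *center*. Suppose that this produces $k$ groups with union $Z'$, and put
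$$Q=\sum_{u\in Z'}(H-|P_u|).$$

By Lemma 3.2(ii), each term is at least $\lambda(P_u)\ge0$. By Lemma 3.2(i), each vertex with a positive toll lies on more than $K/2$ grouped paths. Moreover, the term of a voter outside $W$ is at least $H-D=\mu$. Thus
$$Q\ge K\|\lambda\|/2\qquad\text{and}\qquad Q\ge\mu\,(kK/2-|W|).\tag{5}$$

We now send each group to a single member of $S$, using integrality as in the rounding of unsplittable flows [13]. Cut each grouped path at its center, and give its final part weight $2/K$. This sends one unit from each group's center to $S$, with load at most $2$ on every vertex. Hence there are $k$ paths from the respective centers to $S$ that use each vertex at most twice. They can be chosen with total length at most $2/K$ times the total length of the final parts. Let $X\subseteq S$ be the set of their ends.

Let each grouped voter follow their old path to the center, and then the new path of their group. These walks have total length at most $\sum_{u\in Z'}|P_u|$. They visit each vertex at most $K+2\cdot K/2=2K$ times. Sending half a unit along each walk is therefore a feasible flow, which shows that $\Pi(X)\ge Q/2$.

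By (4) and (5),
$$\frac Q2\le H|W|+\frac{k\mu K}8\le H|W|+\frac{Q+\mu|W|}4 .$$
So $Q\le5H|W|$, and the first inequality of (5) completes the proof. ∎

*Proof of Theorem 3.7.* The set $S$ is affordable and the power is at most $MK$. By Lemma 3.2, the length is less than $H$, and hence at most $h+2g$. Each guess requires polynomially many flow computations. It remains to count the represented voters.

By Lemma 3.9, we have $2\rho\|\lambda\|\le20r\ell|W|/K\le|W|/20$. Since $Z\supseteq W$, Lemmas 3.3(b) and 3.8 give
$$|Z|\ge|W|+f(S)-\frac{|W|}{20}\ge\gamma\nu+\frac{|W|}9-\frac{|W|}{20}.\tag{6}$$

Suppose that, before trimming, exactly $s$ trees contain at least $K$ voters of $Z$. Let $X$ be the set of their roots. Choose $K$ voters of $Z$ in each of these trees and route them along the tree. This is a routing to $X$. By Lemma 3.2, all its paths are shorter than $H$, and those of voters outside $W$ have length at most $D$. Using (4),
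$$\mu\,(sK-|W|)\le\Pi(X)\le H|W|+s\mu K/8 .$$
It follows that $sK\le\frac87(r+1)|W|\le\frac{16}7r|W|$.

By Lemma 3.4(b), the number of voters left after trimming is at least
$$|Z|-\frac52\cdot\frac{sK}{120r}\ge|Z|-\frac{|W|}{21}.$$
Since $\frac19>\frac1{20}+\frac1{21}$, inequality (6) shows that this is at least $\gamma\nu$. ∎

## 4 Limits of Approximation

We now show that the ratio in Theorem 3.7 is optimal and that its power slack is optimal up to the logarithmic factor. Both results hold with zero delegating costs.

**Theorem 4.1.** *Fix $\eta>0$. Unless P = NP, no polynomial-time delegation function has ratio $1-1/e+\eta$, whatever its stretch and power slack. For every constant power slack, this remains true on instances with $h=1$ and $\mathrm{OPT}=n$.*

*Proof Sketch.* We encode maximum coverage by letting copies of each element approve the sets that contain it. For the second claim, all sets approve one voter who casts a ballot for free. That voter can represent the unselected sets, but the power cap prevents it from representing many elements. ∎

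**Theorem 4.2.** *Fix $\varepsilon\in(0,1)$, $\kappa\ge1$ and $\eta>0$. Unless P = NP, no polynomial-time delegation function has stretch $1+\varepsilon$, power slack $\kappa$, and ratio $\kappa\varepsilon+\eta$.*

*Proof Sketch.* We use the idea of Guruswami et al. [11] of replacing crossings by instances of the two disjoint paths problem. There are $\lceil1/\varepsilon\rceil$ large groups of voters, whose ballots travel on parallel tracks. A path is short enough only if it visits the first track. In a yes-instance, paths can cross and take turns on that track. In a no-instance, disjoint paths keep their order, so only one casting voter can receive ballots from the groups. ∎

In particular, unless P = NP, ratio $\gamma$ at stretch $1+\varepsilon$ requires power slack at least $\gamma/\varepsilon$. Under the same assumption, Theorems 3.5 and 4.2 show that the best ratio for an integer slack $\kappa$ is $\Theta(\min\{1,\kappa\varepsilon\})$.

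## 5 Conclusion

A strict budget, short delegation paths and dispersed power can be pursued together on every delegation graph. Once the two caps are relaxed by suitable constants, representation can be approximated exactly as well as without them, unless P = NP. For tighter caps, we determined the best ratio up to a constant factor.

Three questions remain open. The first is whether the factor $\log(2/\varepsilon)$ in Theorem 3.7 is needed; by Remark 3.6, it is not needed for any fixed smaller ratio. The second is the exact threshold when the power cap cannot be relaxed. The third is what can be achieved when delegating costs vary and abstainers are exempt from them.

# Appendix

## Missing Proofs from Section 3

### Proof of Lemma 3.1

Monotonicity is immediate. Identify $\sigma$ and $\tau$ into one node $o$, so that flows become circulations.

Let $x$ be feasible for some set and $y$ for a superset. Call the additional optional arcs *new*. Decompose $y-x$ into simple cycles, each of which changes every arc in the same direction as $y-x$ does. Adding any subfamily of these cycles to $x$ gives a circulation between $x$ and $y$.

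A new arc can only be traversed forwards, into $o$, and a simple cycle enters $o$ at most once. So each cycle contains at most one new arc. A cycle that decreases the flow on an arc leaving $\sigma$ enters $o$ along that arc, and hence contains no new arc.

For (a), take $x$ optimal for $S\cap T$ and $y$ optimal for $S\cup T$. Adding to $x$ the cycles that contain some $e_t$ with $t\in S\setminus T$ gives a flow feasible for $S$. Adding the other cycles instead gives a flow feasible for $T$. The two profits sum to $\mathrm{val}(S\cap T)+\mathrm{val}(S\cup T)$, which proves submodularity.

For (b), take $y$ optimal for $S$. A cycle with no new arc has nonpositive profit, because $x$ is optimal for $A$. Subtracting all such cycles from $y$ gives the required flow. ∎

### Proof of Lemma 3.2

The profit would increase if we could cancel a cycle of the support, or stop a path at an earlier vertex of $S$. Now suppose that a support path from $u\in Z$ to $S$ were longer than $p_u$. Removing one unit of flow along it, and leaving $u$ unserved, would also increase the profit. Equality is impossible because $p_u$ is not an integer.

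For the tolls, identify $\sigma$ and $\tau$ into $o$, and let costs be negated profits. The residual network has no negative cycle, and all costs are multiples of $\frac12$. So there is a potential $\pi$ with values in $\frac12\mathbb Z$ such that $\pi(o)=0$ and $\pi(a)\le\mathrm{cost}(a,b)+\pi(b)$ on every residual arc $(a,b)$. Define
$$\lambda_w=\max\{0,\pi(w^-)-\pi(w^+)\}.$$

If $w$ lies on fewer than $K$ paths, then $w^-w^+$ is residual and $\lambda_w=0$. This proves (i).

Uncapacitated arcs are always residual. Summing along any path $P$ from $u$ to $S$ therefore gives $\pi(u^-)\le|P|+\lambda(P)$. Equality holds for $P_u$, since the reverses of all its arcs are residual. If $u\in Z$, the reverse of $\sigma u^-$ is residual, so $\pi(u^-)\le p_u$. If $u\notin Z$, that arc itself is residual, so $\pi(u^-)\ge p_u$. This proves (ii) and (iii). ∎

### Proof of Lemma 3.3

Collect the flow leaving the nodes $(t,j)$ at one new node, and join that node to $\tau$ by the optional arc $e_t$. Give each unit of supply profit $1$. Lemma 3.1 then shows that $f_W$ is monotone and submodular. Each value is computed by one maximum flow.

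(a) Consider a voter $u\notin W$ at depth $a$ in $F$. For each $i=0,\dots,D-h$, send $1/(D-h+1)$ from $(u,a+i)$ along the tree path of $u$. A node $(w,j)$ is used only when $i=j-\mathrm{depth}(w)$, and by at most $\ell$ voters. Its load is therefore at most $\rho$.

(b) Let $\phi(w)$ be the minimum of $|P|+\lambda(P)$ over paths $P$ from $w$ to $S$. Vertices with no such path carry no flow and can be ignored. *Mark* the node $(w,j)$ if
$$\phi(w)-\lambda_w\le j<\phi(w).$$
At most $\lceil\lambda_w\rceil\le2\lambda_w$ copies of $w$ are marked. So the marked nodes have total capacity at most $2\rho\|\lambda\|$.

We claim that every flow path of a voter $u\notin Z\cup W$ meets a marked node. By Lemma 3.2(iii), $\phi(u)>D$, so the first node $(w,j)$ of the path satisfies $j<\phi(w)$. If a node with this property is unmarked, then $j<\phi(w)-\lambda_w$. This excludes $w\in S$, where $\phi(w)=\lambda_w$. The path thus continues to some $(w',j-1)$, and $\phi(w)\le\lambda_w+1+\phi(w')$ gives $j-1<\phi(w')$. Since the path is finite, the claim follows.

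All other flow comes from $Z\setminus W$, whose total supply is $|Z\setminus W|$. ∎

### Proof of Lemma 3.4

Scale the flow by $1/K$. Each voter of $Z$ then has demand $1/K$, and at most one unit passes through any vertex.

We grow a tree at each $t\in S$ and keep it contracted into a single *sink*. The remaining vertices are *outside*. We merge parallel arcs, and discard arcs and outside vertices that carry no flow. The *load* $b_t$ is the demand in the tree of $t$ plus the flow entering it. Initially $b_t\le1$. Throughout, the graph stays acyclic, and each outside vertex sends out its demand plus its inflow, at most $1$ in total.

The *auxiliary graph* consists of the current arcs together with the reverse of every arc entering a sink. While arcs remain, apply the first possible operation below.

1. If an outside vertex has a single outgoing arc, and that arc enters a sink, attach the vertex to that tree by a corresponding edge of the support. No load changes.

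2. If the auxiliary graph has a simple directed cycle of length at least three, decrease the flow on its ordinary arcs and increase it on the arcs whose reverses it uses. Use the same amount everywhere, until an arc vanishes. This preserves flow conservation and all loads, and increases the outflow of no outside vertex.

3. Otherwise, choose a sink $t$ with a single entering arc $(w,t)$, where $w$ also has an arc to another sink $t'$. Let these two arcs carry $x$ and $y$, so that $x+y\le1$. If $b_t+y\le b_{t'}$, move the flow $y$ onto $(w,t)$; we call this *balancing*. If not, move the flow $x$ onto $(w,t')$ and *retire* $t$.

To see that the choice in operation 3 exists, ignore isolated sinks and take a strongly connected component of the auxiliary graph with no outgoing arc. It has at least two vertices and no simple cycle of length three or more. Each of its arcs thus lies on a cycle of length two, and so joins an outside vertex and a sink. For the same reason, its underlying undirected graph is a tree. Its outside vertices have degree at least two, because operation 1 does not apply. Any leaf is therefore a suitable $t$.

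Every operation removes an arc, so the process takes polynomial time. At the end, all of $Z$ lies in the trees and $b_t=z_t$. We delete the vertices that lie on no path from a voter of $Z$ to a root.

Only operation 3 changes loads, and only those of unretired sinks. Balancing replaces two loads by two values that lie between them and have the same sum. For a retirement, let $a=b_t-x$ be the final load of $t$, and let $b=b_{t'}$ be the previous load of $t'$. Then
$$b<b_t+y\le a+1,\qquad\text{and hence}\qquad b+x<a+2.\tag{7}$$

(a) Give an unretired sink the value $\frac12\min\{b_t,2\}$, and a retired sink the value $\min\{b_t,1\}$. By concavity, balancing does not decrease the total value. A retirement with $a\ge1$ decreases neither of the two values involved.

If $a<1$, the two values sum to $\frac12(a+x+b)$ before the retirement. By (7), they sum afterwards to
$$a+\tfrac12\min\{b+x,2\}\ge a+\tfrac12(b+x-a)=\tfrac12(a+x+b).$$
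So the total never decreases. It starts at $\frac12\sum_tz_t$ and ends at no more than $\sum_t\min\{z_t,1\}$.

(b) Let $\theta(z)=(3/2)^{z-3}$ and $\psi(z)=\max\{\theta(z)-1,0\}$. Consider the potential
$$\Psi=\sum_{t\text{ unretired}}\psi(b_t)+\frac12\sum_{t\text{ retired}}\big(\psi(b_t)-\mathbf 1[b_t\ge1]\big).$$
Initially $\Psi=0$. By convexity, balancing does not increase $\Psi$.

Consider a retirement. If $b+x\le3$, the term of $t'$ stays zero and the term of $t$ does not increase. Otherwise $a>1$ by (7), so the term of $t$ decreases by
$$\psi(b_t)-\tfrac12\psi(a)+\tfrac12\ge\tfrac12\big(\psi(b_t)+1\big)\ge\tfrac12\theta(b_t).$$
Since $b<b_t+y$ and $x+y\le1$, the term of $t'$ increases by at most
$$\theta(b)\big((3/2)^x-1\big)\le\theta(b_t)\big((3/2)^{x+y}-(3/2)^y\big)\le\tfrac12\theta(b_t).$$
Thus $\Psi\le0$ at the end, which implies $\sum_t\psi(z_t)\le|\{t:z_t\ge1\}|$.

Finally, for $z\ge M\ge3$ we have
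$$\psi(z)\ge\theta(z)-\theta(M)\ge\theta(M)\ln(3/2)\,(z-M)\ge\tfrac25\,\theta(M)\,(z-M).$$
Summing over the sinks with $z_t\ge M$ proves (b). ∎

## Missing Proofs from Section 4

### Proof of Theorem 4.1

Feige's reduction [5] shows that the following is NP-hard. We are given a universe $\mathcal U$, an integer $k$, and $m\ge k$ subsets, each of size $|\mathcal U|/k$. We must distinguish whether some $k$ sets cover $\mathcal U$, or every $k$ sets cover at most $(\gamma+\eta/2)|\mathcal U|$ elements. We may assume that $k$ exceeds any given constant, since otherwise exhaustive search decides the instance.

Create a voter of voting cost $1$ for each set. For each element, create $m$ voters of voting cost $k+1$ who approve the sets containing it. Delegating costs are zero. Put $\beta=k$, $h=1$ and $\ell=m|\mathcal U|/k+1$.

In a yes-instance, $\mathrm{OPT}\ge m|\mathcal U|$. In a no-instance, any solution within budget has at most $(\gamma+\eta/2)m|\mathcal U|+k$ voters, regardless of its length and power. Since $k\le m|\mathcal U|/k$, this proves the first claim for $k>2/\eta$.

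For the second claim, add a voter $z$ of voting cost $0$ who is approved by every set voter. In a yes-instance, the unselected set voters delegate to $z$, whose power is then at most $m+1\le\ell$. So $\mathrm{OPT}=n$. In a no-instance with power slack $\kappa$, the tree of $z$ adds at most $\kappa\ell\le2\kappa m|\mathcal U|/k$ voters to the previous bound. For $k>(4\kappa+2)/\eta$, fewer than $(\gamma+\eta)n$ voters are represented. ∎

### Proof of Theorem 4.2

Let $J$ be a directed graph with distinct vertices $x_1,x_2,y_1,y_2$. It is NP-hard to decide whether $J$ has vertex-disjoint paths from $x_1$ to $y_1$ and from $x_2$ to $y_2$ [7]. Put $q=\lceil1/\varepsilon\rceil$, so that $\varepsilon(q-1)<1$.

**Construction.** We build $q$ *tracks*, each starting at its own source vertex, by performing the following round $q$ times.

1. Extend track $1$ by one new vertex, called a *shortcut*. Extend every other track by a *delay path* of $\Lambda$ new vertices, where $\Lambda$ is chosen below.

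2. For $j=1,\dots,q-1$ in order, add a copy of $J$. Add edges from the current ends of tracks $j$ and $j+1$ to its $x_1$ and $x_2$, respectively. Its $y_2$ becomes the end of track $j$, and its $y_1$ becomes the end of track $j+1$.

After the last round, extend each track by a new terminal vertex.

Let $m_0$ be the number of vertices outside the delay paths, and set $h=(q-1)\Lambda+m_0$. Since $q>(1+\varepsilon)(q-1)$, we can choose $\Lambda=O(m_0)$ with $q\Lambda>(1+\varepsilon)h$.

Let $n_0$ be the number of vertices created so far. Give each source $L=\lceil(\kappa+1)n_0/\eta\rceil$ followers, and put $\ell=L+n_0$. The terminals have voting cost $0$ and all other voters have voting cost $2$. Delegating costs are zero and $\beta=1$, so only terminals can cast ballots.

**Yes-instances.** Use the two disjoint paths in every copy of $J$. Each round then moves the path on track $1$ to track $q$, and moves every other path down one track. We obtain $q$ disjoint paths from the sources to the terminals, each using one shortcut and $q-1$ delay paths. Each has at most $h$ vertices. Adding the followers gives a solution of length at most $h$ and power at most $\ell$. Hence $\mathrm{OPT}\ge qL$.

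**No-instances.** Two disjoint paths from sources to terminals occupy different tracks at every stage. They could exchange their order only by crossing inside one copy of $J$, which is impossible. So at most one of them uses a shortcut.

A path without a shortcut has length at least $q\Lambda>(1+\varepsilon)h$. In a solution of length at most $(1+\varepsilon)h$, all represented followers therefore belong to one tree. If the power is at most $\kappa\ell$, the number of represented voters is at most
$$\kappa\ell+n_0=\kappa L+(\kappa+1)n_0\le(\kappa+\eta)L<(\kappa\varepsilon+\eta)\,qL .$$
A delegation function as in the statement would thus distinguish the two cases. ∎
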